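\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Sa}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mm}{\mathbf m}
\newcommand{\ee}{\mathbf e}
\newcommand{\xx}{\mathbf x}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{applemma}{Lemma}
\renewcommand{\theapplemma}{A.\arabic{applemma}}

\title{\bf Consistency and inconsistency of hidden Markov measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Fleming--Viot and Dawson--Watanabe diffusions extend the Dirichlet and gamma priors to time-dependent data, with posterior distributions available in closed form. We find the limits of these posteriors when the data come from a continuously varying law and the number of collection times may grow. The static priors are always consistent, but the dynamic ones are not. With one observation per time, the Fleming--Viot smoother gives the atomic part of the true law twice the weight of its diffuse part. At a discrete law with ranked masses $p_j$ it is consistent if and only if $j^2p_j\to0$, and when $j^2p_j\to\infty$ it gives vanishing mass to every true atom. The Dawson--Watanabe filter and smoother converge to $\log2$ and $1/2$ times a diffuse intensity. For general sample sizes we obtain necessary and sufficient conditions for consistency. In particular, the filter is consistent for all laws only when it asymptotically ignores all past data. The proofs rest on a scaling limit for the dual death process conditioned on the observations.
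\end{abstract}

\section{Introduction}

\subsection{Learning with hidden Markov measures}

A hidden Markov measure is an unobserved measure-valued Markov process from which data are drawn at discrete times. \cite{PRS14,PRS16} introduced two such models. In the first, a Fleming--Viot (FV) diffusion with Dirichlet process marginals is observed through random samples. In the second, a Dawson--Watanabe (DW) diffusion with gamma marginals is observed through Poisson configurations. Building on \cite{PR14}, they showed that the filtering distributions are finite mixtures of Dirichlet and gamma laws, with weights governed by a dual death process. Predictive and smoothing distributions were later found by \cite{ALR21,ALR23}.

These results describe how to compute the posterior, but not whether it recovers the law of the data. The static priors of \cite{F73} and \cite{L82} always do, whether that law is discrete, diffuse or a mixture of the two. This property is fragile, as the examples of \cite{Fr63} and \cite{DF86} show. For instance, Pitman--Yor and other Gibbs-type priors can retain part of the prior guess when the data are diffuse \citep{J08,JLL10,DLP13}. For the dynamic models, \cite{ALR21} proved that the FV prior has full weak support. Recently \cite{MAGR26} proved consistency and a Bernstein--von Mises theorem for finitely many types and a fixed number of collection times. In their regime each sample is eventually large enough to determine the current state on its own. We know of no result for the regime in which information has to be pooled over time, which is the purpose of a dynamic prior.

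Here we determine the limit of the posterior in all these regimes. To describe the answer, suppose that one observation is made at each of the times $1/n,\ldots,1$. Let the observations be independent with a common law $Q$, having atomic part $Q^a$, diffuse part $Q^c$ and ranked atom masses $p_j$. For the FV model the following holds, whatever its parameters.
\begin{itemize}
\item The filter is consistent if and only if $Q$ is purely atomic or purely diffuse.
\item If $j^2p_j\to0$, the smoother at an interior time converges to the normalisation of $2Q^a+Q^c$.
\item If $j^2p_j\not\to0$, the smoother is inconsistent. Under a Zipf law $p_j\propto j^{-s}$ with $1<s<2$, the posterior mass of every atom tends to zero, although the filter is consistent.
\end{itemize}
For the DW model and a diffuse true intensity $\Lambda$, the filter converges to $(\log2)\Lambda$ and the smoother to $\Lambda/2$.

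These are special cases of Theorems \ref{th:FV}, \ref{th:iff} and \ref{th:DW}, which allow the true law to vary in time, $b$ observations at each of $T$ times, and a signal speed that depends on the sample size. At fixed speed, the filter is consistent for all laws exactly when $T=o(b)$, and the FV smoother exactly when $T$ is bounded. Proposition \ref{pr:tree} shows that a different hidden Markov measure with the same Dirichlet marginals is weakly consistent for all laws and designs.

The FV model is not dominated, and the true laws of interest are singular with respect to it, so we work directly with the dual process. Section \ref{sec:dual} shows that, given the data, its death times have an explicit Gibbs density and that it still comes down from infinity, like the coalescent of \cite{K82}. Section \ref{sec:FV} derives differential equations for its scaling limits by perturbing the death times, a device borrowed from the study of log-gases \citep{Jo98}. These equations have a unique bounded solution, by a monotonicity argument of the kind used for convex Hamiltonian systems and mean field games \citep{R73,LL07}. Section \ref{sec:DW} treats the DW model by explicit computation.

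\subsection{Notations}\label{sec:not}

The type space $\Y$ is locally compact and Polish. We fix $\alpha=\theta P_0$, where $\theta>0$ and the probability measure $P_0$ has at most finitely many atoms; usually it has none. The Dirichlet and gamma laws are $\Pi_\alpha$ and $\Gamma^\beta_\alpha$. We write $|\nu|$ for the total mass of a measure $\nu$, $[\nu]=\nu/|\nu|$ for its normalisation, $\|\cdot\|$ for the total variation norm and $(x)_k$ for the rising factorial. The signals $X$ and $Z$ are the stationary FV and DW processes of \cite{PRS14}, run at speed $\sigma$.

There are $b$ observations at each of the times $1/T,\ldots,1$, and $n=bT$. Limits are taken along a sequence of triples $(b,T,\sigma)$ such that
\begin{equation}\label{design}
N:=\sqrt{n/\sigma}\to\infty,\qquad N/n\to0,\qquad b/N\to\gamma\in[0,\infty].
\end{equation}
For fixed $\sigma$ the first two conditions say that $n\to\infty$, and $\gamma^2=\sigma\lim b/T$. We study the posterior, given all the data, at a collection time $t_n\to t$. The \emph{filtering case} is $t_n=1$, and the \emph{smoothing case} is $0<t<1$.

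In the FV model the observations are in truth independent, with law $Q_s$ at time $s$, where $s\mapsto Q_s$ is continuous on $[0,1]$ in total variation. Write $Q=Q_t=Q^a+Q^c$, with $a=|Q^a|$ and $c=|Q^c|$. By continuity, the set $\Sa$ of all atoms of all the $Q_s$ is countable. We enumerate it, and let $\Sa_J$ be what remains after deleting its first $J$ points. Almost surely no value outside $\Sa$ is observed twice.

A value is \emph{open} at time $s$ if it is observed both at a time $\le s$ and at a time $>s$. Let $O_s$ be the sum of unit masses at the open values, and put
\[
O=O_{t_n},\qquad F=|O|,\qquad \bar F=\E F.
\]
In the filtering case $O=0$. Unless the data are explicitly fixed, probabilities refer to drawing the data from the true law and then all latent variables from the posterior. We write $X_{t_n}\approx\nu_n$ if $X_{t_n}(A)-\nu_n(A)\to0$ in probability for every Borel set $A$. The posterior is \emph{consistent} if $X_{t_n}\approx Q$.

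\section{Posterior distributions and duality}\label{sec:dual}

In this section the data are fixed. Let $y_1,\ldots,y_K$ be their distinct values and $\alpha_j=\alpha(\{y_j\})$, and identify $\mm\in\mathbb Z_+^K$ with $\sum_jm_j\delta_{y_j}$.

Consider a process $M$ started at $\mathbf 0$ that jumps from $\mm$ to $\mm+\ee_j$ at each observation of $y_j$, and from $\mm$ to $\mm-\ee_j$ at rate $\sigma m_j(\theta+|\mm|-1)/2$. Simultaneous observations are processed one after another, and $M$ runs beyond time 1 until it returns to $\mathbf 0$. To an observation of $y_j$ that finds $M$ in state $\mm$, attach the P\'olya urn factor
\begin{equation}\label{factor}
\frac{\alpha_j+m_j}{\theta+|\mm|}\quad\text{if $y_j$ has already been observed},\qquad
\frac1{\theta+|\mm|}\quad\text{otherwise}.
\end{equation}
Let $W_s(\mm)$ be the expected product of the factors up to time $s$, on the event $M_s=\mm$. The recursion of \cite{PRS14,PRS16} states that the law of $X_s$ given the data up to time $s$ is proportional to $\sum_\mm W_s(\mm)\Pi_{\alpha+\mm}$.

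Let $W_s'$ be the same weights, computed in reversed time from the observations made after $s$. The law of $X_s$ given all the data \citep{ALR23} is the mixture of the laws $\Pi_{\alpha+\mm+\mm'}$ with weights proportional to
\begin{equation}\label{smoother}
W_s(\mm)W'_s(\mm')\,\frac{(\theta)_{|\mm|}(\theta)_{|\mm'|}}{(\theta)_{|\mm|+|\mm'|}}
\prod_{j\text{ open at }s}\frac{\alpha_j\,(\alpha_j)_{m_j+m_j'}}{(\alpha_j)_{m_j}(\alpha_j)_{m'_j}},
\end{equation}
each factor being extended by continuity to $\alpha_j=0$. For positive $\alpha_j$ this is \eqref{twofilter} below. The general case follows by binning the data into finer and finer partitions and using martingale convergence.

Formula \eqref{smoother} makes sense for every data set, and it is the version of the posterior that we use. Our conclusions are not an artefact of this choice. If $P_0$ is diffuse, $Q^c_s\ll P_0$ for all $s$, and the points of $\Sa$ are drawn independently from $P_0$, then the law of the data is absolutely continuous with respect to their prior law. All versions then agree almost surely.

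From now on $M$ denotes the \emph{posterior dual}: the above process with its law reweighted by the product of all the factors \eqref{factor}. The next Proposition links it to \eqref{smoother} and describes its paths.

\begin{proposition}\label{pr:dual}
{\rm(i)} Under \eqref{smoother}, $\mm$ has the law of $M_s$. Likewise $\mm'$ has the law of the posterior dual of the time-reversed data just before it reaches time $s$.

{\rm(ii)} Divide the observed values into classes, each consisting either of one value or of values that are observed only once. The ordered death times of the classes have joint density proportional to
\begin{equation}\label{gibbs}
\prod_{i=1}^n w_i\ \exp\Big\{-\frac\sigma2\int|M_s|\,(\theta+|M_s|-1)\dd s\Big\}.
\end{equation}
Here, if observation $i$ finds its class with count $k\ge0$, then $w_i=k+1$ if its value is new and $w_i=(k+1)(k+\alpha_j)$ if it repeats $y_j$. If $k<0$ then $w_i=0$.
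\end{proposition}

\begin{proof}
(i) For a given pattern of ties, the laws in question are continuous in $(\alpha_j)$. We may therefore assume that all $\alpha_j>0$ and project onto $\{y_1\},\ldots,\{y_K\}$ and their complement. The signal becomes a Wright--Fisher diffusion, reversible with respect to a Dirichlet distribution $\pi_\alpha$. Put
\[
h(\xx,\mm)=\frac{\mathrm d\pi_{\alpha+\mm}}{\mathrm d\pi_\alpha}(\xx)=(\theta)_{|\mm|}\prod_j\frac{x_j^{m_j}}{(\alpha_j)_{m_j}}.
\]
Let $g_s(\xx)$ be the probability of the data after $s$ given $X_s=\xx$, and $H_s(\mm)=\int g_s\dd\pi_{\alpha+\mm}$. Starting the filtering recursion from $\pi_{\alpha+\mm}$ at time $s$ shows that $H_s(\mm)$ is proportional to the expected product of the factors after $s$, from state $\mm$. Hence $M$ is the Doob transform of the original process by $H$, and $M_s$ has law proportional to $W_sH_s$.

By reversibility, $g_s\propto\sum_{\mm'}W_s'(\mm')h(\cdot,\mm')$. The posterior of $X_s$ is thus proportional to
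\begin{equation}\label{twofilter}
\sum_{\mm,\mm'}W_s(\mm)W'_s(\mm')\,h(\xx,\mm)h(\xx,\mm')\,\pi_\alpha(\mathrm d\xx),
\end{equation}
which is the mixture \eqref{smoother}. Summing out $\mm'$ and $\xx$ leaves $W_sH_s$. The statement for $\mm'$ is symmetric.

(ii) Before reweighting, the class counts form a Markov process with rates of the same form, and the factors \eqref{factor} depend only on these counts. The density of a path is the exponential in \eqref{gibbs}, times the death rates at the deaths, times the factors. Every count moves by unit steps from zero back to zero, so it makes as many steps from $k+1$ to $k$ as from $k$ to $k+1$. For the total count, this cancels the terms $\theta+|\mm|-1$ in the rates against the denominators in \eqref{factor}. For a class, it turns the product of its counts at deaths into the product of $k+1$ over its observations.
\end{proof}

An open value with $\alpha_j=0$ must keep a positive count, since otherwise its next observation has factor zero. We separate these compulsory lineages from the others. Let $E_s$ give mass $(M_s(\{y_j\})-1)_+$ to $y_j$ if it is open at $s$, and mass $M_s(\{y_j\})$ otherwise. Then
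\begin{equation}\label{split}
\|M_s-O_s-E_s\|\le\text{number of atoms of }\alpha .
\end{equation}
The following bound holds for all data, however unlikely under the model.

\begin{proposition}\label{pr:cdi}
For every Borel set $B$, time $s$ and lag $h>0$,
\[
\E\big[E_s(B)\mid\text{\rm data}\big]\le2+\frac4{\sigma h}+2\,\#\{\text{\rm observations in $B$ during }(s-h,s]\}.
\]
The same holds for $E_{s-}(B)$ with the interval $(s-h,s)$.
\end{proposition}

\begin{proof}
Again we may assume that all $\alpha_j>0$. Let $\langle\cdot\rangle$ denote expectation under the law proportional to $g_s\pi_{\alpha+\mm}$. In state $\mm$, a death of type $j$ occurs at rate
\[
r_j=\frac\sigma2m_j(\theta+|\mm|-1)\frac{H_s(\mm-\ee_j)}{H_s(\mm)}=\frac\sigma2m_j(\alpha_j+m_j-1)\langle x_j^{-1}\rangle .
\]
Split $e=E_s(B)$ into the contribution $e_1$ of the open values and the contribution $e_0$ of the others. Jensen's inequality gives $r_j\ge\sigma(m_j-1)_+^2/(2\langle x_j\rangle)$. Since $\sum_j\langle x_j\rangle\le1$, the Cauchy--Schwarz inequality shows that $e_1$ decreases at rate at least $\sigma e_1^2/2$.

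If $m_j\ge1$ and $y_j$ is not open, then $y_j$ is not observed after $s$. So $\langle\cdot\rangle$ is a mixture of laws $\pi_{\alpha+\mm+\mm'}$ with $m_j'=0$, under which $x_j^{-1}$ has mean $(\theta+|\mm|+|\mm'|-1)/(\alpha_j+m_j-1)$. It follows that $r_j\ge\sigma m_j(|\mm|-1)/2$, and $e_0$ decreases at rate at least $\sigma e_0(e_0-1)/2$. Altogether $e$ decreases at rate at least $\sigma e(e-2)/4$.

Between collection times $e$ does not increase, so by Jensen's inequality its mean $\bar e$ satisfies $\bar e'\le-\sigma(\bar e-2)_+^2/4$. At a collection time $e$ increases by at most twice the number of observations in $B$. Let $\nu$ count the observations in $B$ after time $s-h$. Then $\zeta=(\bar e-2-2\nu)_+$ has no upward jumps and satisfies $\zeta'\le-\sigma\zeta^2/4$. After a time $h$ it is at most $4/(\sigma h)$, whatever its initial value.
\end{proof}

\section{Limits for Fleming--Viot signals}\label{sec:FV}

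\subsection{The static model and the limit equations}

If $X\sim\Pi_{\alpha+\mm}$, then
\begin{equation}\label{static}
\E X(A)=[\alpha+\mm](A),\qquad \operatorname{Var}X(A)\le(1+|\mm|)^{-1}.
\end{equation}
In the static model $\mm$ is the whole sample, and consistency follows. In the dynamic model we must find the composition of the subsample retained by the posterior dual.

For $\gamma<\infty$ this is described by differential equations, with a coefficient $\xi$ for the passage of time and a coefficient $\eta$ for the arrival of data. If $\gamma=0$ the two happen together, and we put $\xi=\eta=1$ on $\R$. If $\gamma>0$ they alternate: $\xi$ is the indicator of $\bigcup_{k\in\mathbb Z}(2k\gamma,(2k+1)\gamma)$, and $\eta=1-\xi$. Given $\omega\in\{1,2\}$ and a function $L$, consider positive, locally absolutely continuous solutions of
\begin{equation}\label{ode}
U'=\eta-\xi R,\qquad(\log R)'=\frac{\eta\,\omega}U-\xi L .
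\end{equation}
In the smoothing case the domain is $I=\R$. In the filtering case it is $I=(-\infty,0]$, and we add the condition
\begin{equation}\label{terminal}
R(0)=U(0)L(0)/2 .
\end{equation}
For $f\ge0$, the \emph{limit system} consists of a pair $(U_\omega,R_\omega)$ for each $\omega\in\{1,2\}$, coupled through
\begin{equation}\label{couple}
L=f+aU_2+cU_1 .
\end{equation}
If $a$ or $c$ is zero, the corresponding pair and the terms that contain it are dropped. A solution is \emph{bounded} if $U_\omega$ and $\log R_\omega$ are bounded on $I$.

The number $f$ will be the limit of $F/N$. Deleting one observation lowers $F$ by at most one, and does so for at most $2F$ observations. The Efron--Stein inequality therefore gives
\begin{equation}\label{varF}
\operatorname{Var}F\le2\bar F .
\end{equation}

\subsection{Scaling limit of the dual process}

\begin{theorem}\label{th:dual}
Let $\gamma<\infty$ and $\bar F/N\to f<\infty$. Then the limit system has exactly one bounded solution, and for every Borel set $A$
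\begin{align*}
N^{-1}(M_{t_n}-O)(A)&\to U_2(0)\,Q^a(A)+U_1(0)\,Q^c(A),\\
N^{-1}(M_{t_n-}-O)(A)&\to U_2(-\gamma)\,Q^a(A)+U_1(-\gamma)\,Q^c(A)
\end{align*}
in probability.
\end{theorem}

\begin{proof}
\emph{Step 1: compactness.} In Proposition \ref{pr:dual}(ii) take as classes the single points of $\Sa$ and the two sets $A\setminus\Sa$ and $(\Y\setminus A)\setminus\Sa$. Let $B_1,B_2,\ldots$ be the classes with $p_j:=Q(B_j)>0$. Put $\omega_j=2$ if $B_j$ is a point of $\Sa$, and $\omega_j=1$ otherwise.

Use the time $\tau$ defined by $s=t_n+\tau N/n$. Collection times are then multiples of $b/N$, and $\sigma\dd s=\mathrm d\tau/N$. Number the draws consecutively, the last one at time $t_n$ having number 0. For almost every $r\in I$, the time of draw number $\lceil rN\rceil$ tends to
\[
\hat r=r\quad(\gamma=0),\qquad\hat r=\gamma\lceil r/\gamma\rceil\quad(\gamma>0).
\]
By the law of large numbers and the continuity of $Q_s$, the signed number of draws between numbers $0$ and $rN$ that fall in a given set $B$ is $rNQ(B)+o_P(N)$, locally uniformly in $r\in I$.

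The measure $O_\tau$ changes only at points of $\Sa$, and only when they are observed. So $\|O_\tau-O\|$ is at most $J$ plus the number of intervening draws in $\Sa_J$. Letting $J\to\infty$ shows that it is $o_P(N)$, locally uniformly in $\tau$. Moreover $F/N\to f$ in probability, by \eqref{varF}. Proposition \ref{pr:cdi} with lag $hN/n$ gives, for all $\tau$ and $B$,
\begin{equation}\label{apriori}
\limsup N^{-1}\E E_\tau(B)\le\psi(Q(B)),\qquad\psi(p)=\inf_{h>0}\{4/h+2(h+\gamma)p\},
\end{equation}
and likewise for left limits. Note that $\psi(p)\to0$ as $p\to0$.

Put $\mu^n_j(\tau)=M_\tau(B_j)/N$ and $L^n(\tau)=|M_\tau|/N$. Let $ND^n_j(\tau)$ be the number of deaths in $B_j$ up to time $\tau$, minus the number of observations in $B_j$ up to time 0. Each $D_j^n$ is nondecreasing, and each of $\mu^n_j,L^n$ is a difference of two nondecreasing functions, which count arrivals and deaths. The values of these monotone functions are tight, by \eqref{split} and \eqref{apriori}. By the theorems of Helly and Skorokhod, any subsequence has a further subsequence along which we may assume that all these functions converge almost surely, locally boundedly and almost everywhere. Call the limits $D_j,\mu_j,L$. Applying \eqref{apriori} to the complement of $B_1\cup\cdots\cup B_J$ and to $\Y$, and using Fatou's lemma, we obtain for almost every $\tau$
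\begin{equation}\label{Lsum}
L(\tau)=f+\sum_j\mu_j(\tau),\qquad\E L(\tau)\le f+\psi(1).
\end{equation}

\emph{Step 2: moving the death times.} Fix a class $B_j$ and drop the index $j$. Let $g$ be a smooth increasing diffeomorphism of $\R$, equal to the identity outside a compact set. Move each death time $\tau$ of this class to $g(\tau)$. This adds $\delta^n=D^n-D^n\circ g^{-1}$ to both $\mu^n$ and $L^n$, and changes $w_i$ into $w_i^g$, say.

The ratio of the new value of the density \eqref{gibbs} to the old one, multiplied by the Jacobian, has posterior expectation at most one. By Markov's inequality its logarithm is at most $o_P(N)$. After division by $N$ this reads
\begin{equation}\label{move}
\int\log g'\dd D^n+\frac1N\sum_i\log\frac{w_i^g}{w_i}\le\int\Big(L^n\delta^n+\frac{(\delta^n)^2}2\Big)\dd\tau+o_P(1).
\end{equation}
Write $\delta=D-D\circ g^{-1}$. The limiting inequalities below hold almost surely for all $g$ in a countable dense family at once, and we extend them by approximation.

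\emph{Step 3: regularity and positivity.} Take $g=\mathrm{id}+\eps\varphi$, where $\eps>0$ is small and $\varphi\ge0$ is smooth with support in a bounded open interval. Deaths are delayed, so $w_i^g\ge w_i$ and the sum in \eqref{move} can be discarded. Also $\delta\ge0$ is bounded uniformly in $\eps$ and $\varphi$, and $\int\delta\dd\tau=\eps\int\varphi\dd D$. Passing to the limit and letting $\eps\downarrow0$ gives
\[
\int\varphi'\dd D\le C\int\varphi\dd D,
\]
with a random constant $C$ that depends only on the interval. Thus the measure $e^{C\tau}\dd D$ has a nonnegative distributional derivative there. So $D$ has a density $\rho$, and $e^{C\tau}\rho$ is nondecreasing on the interval.

In particular $\rho$ is locally bounded, and once positive it stays locally bounded away from zero. Since counts are nonnegative and $p>0$, we have $D(\tau)\to-\infty$ as $\tau\to-\infty$, so $\rho$ does not vanish on any left half-line. Hence $\log\rho$ is locally bounded. Since $D$ is continuous, $D^n\to D$ locally uniformly. The count found in the class by draw number $\lceil rN\rceil$, divided by $N$, therefore tends to
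\[
m(r)=pr-D(\hat r)\ge0,\qquad r\in I .
\]

Now keep the sum in \eqref{move}. Let $\kappa>0$ and let $N$ be large. If the count found by observation $i$ is raised from $k$ to $k'$, then $w_i^g/w_i\ge\{(k'+\kappa N)/(k+\kappa N)\}^\omega$, except possibly for the first observation of the class. Passing to the limit and then letting $\kappa\downarrow0$ yields
\begin{equation}\label{variational}
\int\log g'\dd D+\omega p\int_I\log\Big(1+\frac{\delta(\hat r)}{m(r)}\Big)\dd r\le\int\Big(L\delta+\frac{\delta^2}2\Big)\dd\tau ,
\end{equation}
with $0/0=0$. Choose $\varphi=1$ near a given compact interval. On that interval $\delta$ is at least a constant times $\eps$, while the first and last integrals in \eqref{variational} are $O(\eps)$. Dividing by $\eps$ and using Fatou's lemma shows that $1/m$ is integrable on bounded subsets of $I$. The function $m$ is locally Lipschitz if $\gamma=0$, and is affine on each $((k-1)\gamma,k\gamma]$ if $\gamma>0$. It is therefore bounded away from zero on bounded subsets of $I$.

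\emph{Step 4: the equations.} We can now pass to the limit in \eqref{move} for any $g$ such that $m(r)+\delta(\hat r)$ is locally bounded away from zero, whether or not $g$ delays the deaths. So \eqref{variational} holds for these $g$. It extends to bi-Lipschitz $g$ with the same property, on approximating $\log g'$ boundedly and almost everywhere.

Let $\varphi$ be any smooth function of compact support. For small $|\eps|$ take $g=(D-\eps\varphi)^{-1}\circ D$. Then $\delta=\eps\varphi$ and
\[
\int\log g'\dd D=\int\{\rho\log\rho-(\rho-\eps\varphi')\log(\rho-\eps\varphi')\}\dd\tau .
\]
Both signs of $\eps$ are allowed, so differentiating \eqref{variational} at $\eps=0$ gives
\begin{equation}\label{weak}
\int\varphi'\log\rho\dd\tau+\omega p\int_I\frac{\varphi(\hat r)}{m(r)}\dd r=\int L\varphi\dd\tau .
\end{equation}

In the filtering case set $\xi=1$ and $\eta=0$ on $(0,\infty)$. For $z\in\R$ put $\tau(z)=\int_0^z\xi$ and $r(z)=\int_0^z\eta$, and define
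\[
U^j(z)=r(z)-D_j(\tau(z))/p_j,\qquad R^j(z)=\rho_j(\tau(z))/p_j\quad\text{where }\xi(z)=1 .
\]
If $\gamma>0$, equation \eqref{weak} says that at a collection time $\log\rho_j$ jumps by the integral of $\omega_j/U^j$ over the corresponding interval where $\xi=0$. We extend $\log R^j$ across that interval by this integral. By \eqref{weak} and \eqref{Lsum}, the pair $(U^j,R^j)$ then solves \eqref{ode} on $\R$, with $\omega=\omega_j$ and $L=f+\sum_kp_kU^k$. By construction,
\begin{equation}\label{values}
\mu_j^n(0)\to p_jU^j(0),\qquad\mu^n_j(0-)\to p_jU^j(-\gamma).
\end{equation}

In the filtering case $M$ is not reweighted after time 1. For $\tau\ge0$, the process
\[
D^n_j(\tau)-D^n_j(0)-\frac12\int_0^\tau\mu_j^n\Big(L^n+\frac{\theta-1}N\Big)
\]
is thus a martingale, with quadratic variation at most $\mu^n_j(0)/N$. So $R^j=U^jL/2$ for almost every $z>0$. As $z\downarrow0$, each $U^k(z)$ increases to $U^k(0)$, and we obtain \eqref{terminal}.

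\emph{Step 5: behaviour at infinity.} We claim that the family $\{(U^j(z),\log R^j(z)):z\in I\}$ is tight for each $j$. The means of $U^j(z)$ are bounded, by \eqref{Lsum}, Fatou's lemma and the fact that $U^j$ increases where $\xi=0$. For $h>0$ let $G=\exp\int_{z-h}^{z+h}\xi L$, which by \eqref{Lsum} is tight in $z$ for each $h$. From $(\log R^j)'\ge-\xi L$ and the first equation of \eqref{ode},
\[
\frac{R^j(z)}G\int_z^{z+h}\xi\le\int_z^{z+h}\xi R^j\le U^j(z)+h,\qquad
hGR^j(z)\ge\int_{z-h}^z\xi R^j\ge\int_{z-h}^z\eta-U^j(z).
\]
For large $h$, the last expression exceeds 1 with probability close to one, uniformly in $z\in I$. The claim follows.

\emph{Step 6: identification.} Apply case (a) of Lemma \ref{le:unique} in the Appendix to two classes with the same $\omega_j$. It shows that $(U^j,R^j)$ depends on $j$ only through $\omega_j$. Hence \eqref{couple} holds, and we have a tight random solution of the limit system. By case (b), any two such solutions, realised independently, are equal almost surely. The solution is therefore deterministic, hence bounded, and it is the only bounded solution. In particular it does not depend on the subsequence or on $A$.

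Each $B_j$ lies in $A$ or in its complement. Sum \eqref{values} over those $j\le J$ with $B_j\subset A$, bound the remainder by \eqref{split} and \eqref{apriori}, and let $J\to\infty$.
\end{proof}

\subsection{Filtering and smoothing limits}

The following is our main result.

\begin{theorem}\label{th:FV}
Assume \eqref{design}, and consider either the filtering or the smoothing case.
\begin{enumerate}
\item[\rm(i)] If $\gamma<\infty$ and $\bar F/N\to f<\infty$, then
\[
X_{t_n}\approx\big[\,u\,Q^a+v\,Q^c+O/N\,\big].
\]
Here $(u,v)$ is the value of $(U_2,U_1)$ at $0$ in the filtering case, and the average of its values at $0$ and $-\gamma$ in the smoothing case. If $ac>0$ then $u>v$. In the smoothing case with $\gamma=0$,
\[
u=\frac2\ell,\qquad v=\frac1\ell,\qquad\ell=\frac{f+\sqrt{f^2+4(2a+c)}}2 .
\]
\item[\rm(ii)] If $\gamma<\infty$ and $\bar F/N\to\infty$, then $X_{t_n}\approx[O]$.
\item[\rm(iii)] If $\gamma=\infty$, then $X_{t_n}\approx[\,bQ+2O\,]$.
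\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{static} it suffices to find $\mm+\mm'$ in \eqref{smoother} to leading order. Proposition \ref{pr:dual}(i) gives the laws of the two terms, and $\mm'=\mathbf0$ in the filtering case.

(i) For $\mm$ use the first limit in Theorem \ref{th:dual}. For $\mm'$ use the second, applied to the time-reversed data. As in Step 1, the reversal changes $O$ by $o(N)$ in expected total variation, so the limit system is the same. The inequality $u>v$ is Lemma \ref{le:order}. In the smoothing case with $\gamma=0$ the system is invariant under translations, so its unique bounded solution is constant. Then \eqref{ode} gives $U_\omega=\omega/L$, and \eqref{couple} gives $L=f+(2a+c)/L$, that is $L=\ell$.

(ii) By \eqref{split} and Proposition \ref{pr:cdi} with lag $N/n$, both $\|\mm-O\|$ and $\|\mm'-O\|$ are $O_P(N)$. By \eqref{varF}, $F/N\to\infty$ in probability.

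(iii) Proposition \ref{pr:cdi} with lag $1/T$ gives $\E|E_{t_n-}|\le2+4T/\sigma=2+4N^2/b=o(b)$. The same holds in reversed time. Also $\|O_{t_n-}-O\|$ is at most the number of distinct points of $\Sa$ observed at time $t_n$, which is $o_P(b)$. The sample at time $t_n$ has $bQ(A)+o_P(b)$ points in $A$. Hence $(\mm+\mm')(A)=bQ(A)+2O(A)+o_P(b)$.
\end{proof}

Neither $\theta$ nor $P_0$ appears in these limits. We can now say exactly when the model learns the truth.

\begin{theorem}\label{th:iff}
Assume \eqref{design}. The filter is consistent if and only if
\begin{equation}\label{pure}
\gamma=\infty,\quad\text{or $Q$ is purely atomic,}\quad\text{or $Q$ is purely diffuse.}
\end{equation}
The smoother is consistent if and only if \eqref{pure} holds and $\bar F=o(b+N)$.
\end{theorem}

\begin{proof}
Suppose that $\bar F=o(b+N)$, as is always true for the filter. If $\gamma=\infty$, the limit in Theorem \ref{th:FV} is $Q$. If $\gamma<\infty$ it is $[uQ^a+vQ^c]$. This equals $Q$ when $ac=0$, and otherwise gives $\Y\setminus\Sa$ the mass $vc/(ua+vc)<c$.

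If instead $\bar F\ne o(b+N)$, pass to a subsequence along which $\bar F/(b+N)$ has a limit in $(0,\infty]$. We have $O(\Sa_J)\ge F-J$. So Theorem \ref{th:FV} and \eqref{varF} give $X_{t_n}(\Sa_J)\ge\kappa+o_P(1)$, for some $\kappa>0$ that does not depend on $J$. But $Q(\Sa_J)<\kappa$ for large $J$.
\end{proof}

The condition on $\bar F$ is a condition on the small atoms of the true law.

\begin{corollary}\label{co:zipf}
Consider the smoothing case, with $\sigma$ fixed.
\begin{enumerate}
\item[\rm(i)] Let $b=1$, let $n$ run through all positive integers, and let $Q_s\equiv Q$ have ranked atom masses $p_j$. If $j^2p_j\to0$, then $X_{t_n}\approx[2Q^a+Q^c]$. Otherwise the smoother is inconsistent. If $j^2p_j\to\infty$, then $X_{t_n}(\{y\})\to0$ in probability for every $y$.
\item[\rm(ii)] If $T$ is bounded, the smoother is consistent for every path $(Q_s)$. If $T$ is unbounded and $\Y$ is infinite, there is a discrete law $Q_s\equiv Q$ such that, along a subsequence, $X_{t_n}(\{y\})\to0$ in probability for every $y$.
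\end{enumerate}
\end{corollary}

\begin{proof}
For constant $Q_s$, up to factors depending only on $t$,
\[
\bar F=\sum_j\big(1-(1-p_j)^{nt_n}\big)\big(1-(1-p_j)^{n(1-t_n)}\big)\asymp\sum_j\min(1,np_j)^2 .
\]
Note also that $[O]$ gives mass at most $1/F$ to each point.

(i) Here $\gamma=0$ and $N\asymp\sqrt n$. If $p_j\le\eps j^{-2}$ for $j>J$, the last sum is at most $J+2\sqrt{\eps n}$. So $j^2p_j\to0$ implies $f=0$. If $p_j\ge\eps j^{-2}$ for infinitely many $j$ and some $\eps\in(0,1)$, the sum is at least $\eps^2\sqrt n$ along the corresponding $n=j^2$. If $j^2p_j\to\infty$, then for each $C$ we eventually have $np_j\ge1$ for all $j\le C\sqrt n$, so $\bar F/N\to\infty$. Apply Theorems \ref{th:FV} and \ref{th:iff}.

(ii) If $T$ is bounded then $\gamma=\infty$ and $b\asymp n$. Also $\bar F\le J+n\sup_sQ_s(\Sa_J)$, and the supremum tends to zero with $1/J$ by Dini's theorem. Thus $\bar F=o(b)$.

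If $T$ is unbounded, choose a subsequence $n_k$ along which $b+N\le4^{-k}n_k$. For each $k\ge1$ let $Q$ spread mass $2^{-k}$ uniformly over $\lceil2^{-k}n_k\rceil$ new points. Each of them has mass at least $1/(2n_k)$. So $\bar F/(b+N)\to\infty$ along the subsequence, and Theorem \ref{th:FV} gives $X_{t_n}\approx[O]$.
\end{proof}

\subsection{A consistent alternative}

Dirichlet marginals and explicit filtering do not force inconsistency. Let $\Y=[0,1)$, and let $P_0$ be diffuse with full support. For each dyadic interval $B$, with halves $B_0$ and $B_1$, let $V^B$ be a stationary two-type Wright--Fisher diffusion with parameters $\alpha(B_0),\alpha(B_1)$ and speed $\sigma$. Take these diffusions independent, and define the random probability measure $X_s^*$ by $X^*_s(B_0)=V_s^BX^*_s(B)$.

By the P\'olya tree representation of the Dirichlet process \citep{F74}, $X^*$ is a Markov process that is reversible with respect to $\Pi_\alpha$. It is a dependent tail-free process, in the spirit of \cite{JH11}.

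\begin{proposition}\label{pr:tree}
With signal $X^*$, the processes $V^B$ are independent given the data, and each has the two-type Wright--Fisher posterior of \cite{CG09}. Under \eqref{design}, for every path $(Q_s)$ and in both the filtering and the smoothing case, $X^*_{t_n}\to Q$ weakly, in probability.
\end{proposition}

\begin{proof}
The likelihood of the data binned at any dyadic level factorises over the intervals $B$. So the $V^B$ remain independent, and $V^B$ is updated by recording the half in which each observation in $B$ falls. Further refinement does not change this update, which proves the first claim.

The proofs of Theorems \ref{th:dual} and \ref{th:FV} do not use $a+c=1$. They apply unchanged when only the draws in a set $B$ with $Q(B)>0$ are recorded, with $Q$ replaced by its restriction to $B$. With two types the true law is purely atomic and $F\le2$. Hence $V^B_{t_n}\to Q(B_0)/Q(B)$ whenever $Q(B)>0$. By induction on the level, $X^*_{t_n}(B)\to Q(B)$ for every dyadic $B$, which implies weak convergence.
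\end{proof}

\section{Limits for Dawson--Watanabe signals}\label{sec:DW}

\subsection{The static model and the recursion}

The observation at time $s=k/T$ is now modelled as a Poisson configuration with intensity $bZ_s$, that is, as $b$ superposed configurations with intensity $Z_s$. In truth the configurations are independent with intensities $b\Lambda_s$, where the $\Lambda_s$ are finite diffuse measures, continuous in total variation. All observed points are then distinct. Under $\Gamma^{\lambda}_{\alpha+\mm}$ the mass of $A$ has mean $(\alpha+\mm)(A)/\lambda$ and variance $(\alpha+\mm)(A)/\lambda^2$. In particular the static model is consistent.

Put $\eps=e^{\beta\sigma/(2T)}-1$. By \cite{PRS14,PRS16}, propagating $\Gamma^{\beta+S_k}_{\alpha+\mm}$ over one time step keeps each point of $\mm$ independently with a probability $p_k$, and replaces $S_k$ by $p_kS_k$. The update at step $k$ adds the new points and raises the rate by $b$. By the Laplace transform of the gamma law, it multiplies the weight of a component by a factor $g_k$ for each old point which that component contains. Explicitly, $S_0=0$ and
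\begin{equation}\label{DWrec}
p_k=\frac1{1+\eps+\eps S_k/\beta},\qquad S_{k+1}=p_kS_k+b,\qquad g_k=1-\frac b{\beta+S_k}.
\end{equation}

The smoother at step $k$ is a mixture of the laws $\Gamma^{\beta+S_k+S'}_{\alpha+\mm+\mm'}$, where $S'$ and $\mm'$ come from the time-reversed recursion just before its update at this step \citep{ALR23}. The proof of Proposition \ref{pr:dual}(i) uses only conjugacy and reversibility, so it again identifies the marginal laws of $\mm$ and $\mm'$.

\subsection{Filtering and smoothing limits}

\begin{theorem}\label{th:DW}
Assume \eqref{design}. Let $q\in[0,1]$ solve $2(1-q)^2=\gamma^2q$, with $q=0$ if $\gamma=\infty$. Then $Z_{t_n}\approx\chi\Lambda_t$, where
\[
\chi=(1-q^2)\sum_{k\ge0}\frac{q^{2k}}{1+q^{2k+1}}\quad\text{for the filter},\qquad
\chi=\frac{1+q^2}{(1+q)^2}\quad\text{for the smoother}.
\]
For $\gamma=0$ these are to be read as $\log2$ and $1/2$. In both cases $\chi<1$ unless $\gamma=\infty$.
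\end{theorem}

\begin{proof}
The map $S_k\mapsto S_{k+1}$ is increasing and concave, and sends $0$ to $b$. Its positive fixed point $S$ satisfies
\[
(S-b)(\beta+S)=b\beta/\eps\le2N^2 .
\]
By concavity, $0\le1-S_k/S\le q_n^k$, where $q_n=1-b/S$.

The posterior weights factorise over the observed points, so their lifetimes in the posterior dual are independent. Let $H_k$ be the expected product of the future factors of a point that is present after update $k$. Then
\[
H_T=1,\qquad H_k=1-p_k+p_kg_{k+1}H_{k+1}.
\]
Under the posterior, this point is still present at step $k+1$ with probability
\begin{equation}\label{survive}
p_kg_{k+1}H_{k+1}/H_k\le p_k .
\end{equation}
These probabilities are deterministic, so $\mm(A)$ and $\mm'(A)$ are Poisson variables. We have $S_k=\sum_{i=1}^k b\,p_i\cdots p_{k-1}$. Hence, among the points observed up to step $k$, the expected number present at a step $l\ge k$ is at most
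\begin{equation}\label{old}
S\,p_k\cdots p_{l-1}\,\sup_s|\Lambda_s|,
\end{equation}
and at step $k+1$ it is also at most $(S-b)\sup_s|\Lambda_s|$.

If $\gamma=\infty$ then $S-b=o(b)$. So only the current configuration contributes, the rate is $b(1+o(1))$, and $\chi=1$.

Let $\gamma<\infty$. Then $b\beta/\eps\sim2N^2$, so $S\asymp N$ and $q_n\to q$. Since $(1-q_n)T=n/S\to\infty$, we have $S_k\sim S$ uniformly for $k\ge tT/2$. By \eqref{DWrec}, both $1-p_k$ and $1-g_k$ are asymptotic to $1-q_n$, uniformly in this range. If $p_k$ and $g_k$ were equal to $q_n$, the recursion for $H$ would have the solution
\[
H_{T-k}=\frac{1+q_n^{2k+1}}{1+q_n}.
\]
The true recursion differs by $o(1-q_n)$ per step and contracts by a factor at most $1-(1-q_n)/2$. The formula therefore holds up to a uniform $o(1)$.

Now multiply the probabilities in \eqref{survive}. Uniformly for $k\le C/(1-q_n)$, a point observed $k$ steps before $t_n$ is present at $t_n$ with probability
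\[
\frac{(1+q_n)\,q_n^{2k}}{1+q_n^{2k+1}}+o(1)\quad\text{(filtering)},\qquad q_n^{2k}+o(1)\quad\text{(smoothing)}.
\]
By \eqref{old}, older points contribute $O(Se^{-C/2})$ in expectation. Each of the remaining steps supplies $S(1-q_n)(\Lambda_t(A)+o(1))$ points in $A$ on average.

In the filtering case, letting $n$ and then $C$ tend to infinity gives $\mm(A)/S\to\chi\Lambda_t(A)$, and the rate is asymptotic to $S$. When $q_n\to1$, the series that defines $\chi$ is a Riemann sum for $\int_0^1(1+x)^{-1}\dd x=\log2$.

In the smoothing case $\mm(A)/S\to\Lambda_t(A)/(1+q)$. For $\mm'$ the term $k=0$ is absent, so $\mm'(A)/S\to q^2\Lambda_t(A)/(1+q)$. The rate is asymptotic to $(1+q)S$, which gives the stated $\chi$.

Finally, for $q>0$ the denominators in the series exceed one and $1+q^2<(1+q)^2$, so $\chi<1$.
\end{proof}

\section{Interpretations and concluding remarks}

Under a Dirichlet prior, the posterior of $X(A)$ depends only on how many observations fall in $A$. For hidden Markov measures, projection commutes with propagation, which is the basis of the explicit filters, but the posterior also depends on the ties within each cell. Our results show that the effect of these ties is of leading order, in two ways.

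The first is visible in \eqref{gibbs}. An observation that finds $k$ lineages in its class has weight of order $k^2$ if it repeats a value, and of order $k$ if it is new. The posterior dual thus keeps lineages of atoms longer than lineages of diffuse observations, and twice as long in the interior of a dense design. When the true law is purely diffuse, the normalisation of the FV signal removes this factor. The DW signal is not normalised, and the bias remains.

The second comes from the open values. A lost type cannot be created again by a diffuse mutation law. So a value seen twice must have been present throughout the intervening time, and it keeps a full lineage however rare it is. The remaining lineages number $O_P(b+N)$, and the open values take over when they are more numerous than that. No value is open at the final time. This is why later observations can destroy an estimate that the filter had right.

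Within the range \eqref{design}, the first effect can be removed by tuning the speed only if $b/N\to\infty$. The past then contributes a vanishing fraction of the filter, so no information is pooled. Proposition \ref{pr:tree} removes both effects while keeping the Dirichlet marginals. We have not considered rates of convergence, priors on $\theta$ or $\sigma$, or models in which the signal is the mixing measure of a smooth kernel.

\section*{Appendix}

The first Lemma gives uniqueness for \eqref{ode}. Call a random solution $(U,R)$ \emph{tight} if the family $\{(U(z),\log R(z)):z\in I\}$ is tight.

\begin{applemma}\label{le:unique}
For $i$ in a finite set, let $p_i>0$, and let $(U_i,R_i)$ and $(\tilde U_i,\tilde R_i)$ be tight solutions of \eqref{ode} with the same $\omega_i$, driven by $L$ and $\tilde L$ respectively. In the filtering case assume \eqref{terminal} for each. Suppose that either {\rm(a)} $L=\tilde L$, or {\rm(b)} $L-\tilde L=\sum_ip_i(U_i-\tilde U_i)$. Then the two families of solutions coincide almost surely.
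\end{applemma}

\begin{proof}
Let $\Psi=\sum_ip_i(U_i-\tilde U_i)\log(R_i/\tilde R_i)$. In both cases \eqref{ode} gives
\begin{equation}\label{dissip}
-\Psi'=\xi\sum_ip_i(R_i-\tilde R_i)\log\frac{R_i}{\tilde R_i}+\eta\sum_ip_i\omega_i\frac{(U_i-\tilde U_i)^2}{U_i\tilde U_i}+\xi(L-\tilde L)^2\ge0 .
\end{equation}
Being monotone and tight, $\Psi$ almost surely has a finite limit at $-\infty$. The right hand side of \eqref{dissip} is therefore integrable near $-\infty$.

Choose intervals $(z_k,z_k+h)$ of fixed length on which $\eta=1$, with $z_k\to-\infty$. Since $U_i',\tilde U_i'\le1$, the suprema of $U_i$ and $\tilde U_i$ over these intervals are tight. Hence $\int_{z_k}^{z_k+h}(U_i-\tilde U_i)^2\to0$ in probability. Let $\zeta$ be independent and uniform on $(0,h)$. At the points $z_k+\zeta$, the differences $U_i-\tilde U_i$ tend to zero in probability and the variables $\log(R_i/\tilde R_i)$ are tight. So $\Psi(-\infty)=0$.

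In the smoothing case the same argument gives $\Psi(+\infty)=0$. In the filtering case \eqref{terminal} gives, with all functions evaluated at 0,
\[
\Psi(0)=\sum_ip_i(U_i-\tilde U_i)\log\frac{U_i}{\tilde U_i}+(L-\tilde L)\log\frac L{\tilde L}\ge0 .
\]
Either way \eqref{dissip} vanishes almost everywhere. Thus $R_i=\tilde R_i$ where $\xi=1$, so that $U_i-\tilde U_i$ is constant. This constant is zero, because $U_i=\tilde U_i$ where $\eta=1$. The second equation of \eqref{ode} now gives $R_i=\tilde R_i$ everywhere.
\end{proof}

The second Lemma shows that the atomic part always receives the larger weight.

\begin{applemma}\label{le:order}
If $ac>0$, a bounded solution of the limit system satisfies $U_2>U_1$ on $\R$ in the smoothing case, and $U_2(0)>U_1(0)$ in the filtering case.
\end{applemma}

\begin{proof}
Put $x=U_1-U_2$ and $y=\log(R_2/R_1)$, and let $k>0$ be the logarithmic mean of $R_1$ and $R_2$. By \eqref{ode},
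\[
x'=\xi k\,y,\qquad y'=\frac\eta{U_1U_2}\,x+\frac\eta{U_2}.
\]
This is a linear system with nonnegative coefficients and forcing, so it preserves the quadrant $x,y\ge0$. The pair $(x,-y)$ solves a system of the same form in reversed time.

Suppose that $x(z_0)\ge0$. If $y(z_0)\le0$, then $x\ge0$ and $y'\ge\eta/U_2$ on $(-\infty,z_0]$. As $U_2$ is bounded, this forces $y(z)\to-\infty$ as $z\to-\infty$, contradicting the boundedness of $y$. In the smoothing case $y(z_0)\ge0$ is excluded in the same way, by letting $z\to+\infty$. In the filtering case take $z_0=0$. Then \eqref{terminal} gives $y(0)=\log(U_2(0)/U_1(0))\le0$, which has already been excluded.
\end{proof}

\end{document}
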